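\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\kcal}{\mathcal{K}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\gap}{\mathrm{Gap}}
\numberwithin{equation}{section}

\title{The Worst-Case Generalization Gap of Stochastic Gradient Descent\\ on Weakly Convex Problems}
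\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is routinely run for many passes on losses that are neither convex nor smooth. For weakly convex losses, its generalization is measured by the gap between the gradients of the Moreau envelopes of the empirical and population risks. The known dimension-free bound on this gap is $O(\sqrt{T/n})$ after $T$ steps on $n$ examples, which says nothing beyond one pass. We determine the worst-case gap up to absolute constants, for every $T$, every sequence of step sizes in $(0,1/\rho]$ and every Moreau parameter in $(0,1/(2\rho)]$, where $\rho$ is the weak convexity parameter. The result covers sampling with replacement and random reshuffling. Under a mild condition on the first step, it also covers every batch size. For $G$-Lipschitz losses, the standard Moreau parameter and a constant step size $\eta\le 1/(\rho n)$, the gap is of order
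\[
G\min\Big\{1,\ \sqrt{\rho\eta}\,e^{\rho\eta T}+e^{\rho\eta T/2}/\sqrt n\Big\}.
\]
The known route through argument stability can overestimate this quantity by a polynomial factor. Our upper bound instead compares SGD with a nearby algorithm that is much more stable. Our lower bound uses losses in dimension polynomial in $n$ that are differentiable along the whole trajectory.
\end{abstract}

\section{Introduction}

Many objectives in machine learning are both nonconvex and nonsmooth. Weakly convex functions are a standard model for them, and include the losses of robust phase retrieval and sparse dictionary learning. Progress on such a function is measured by the gradient of its Moreau envelope, and stochastic gradient descent (SGD) drives this gradient to zero on the training set at the rate $T^{-1/4}$~\cite{DD19}. A learner needs the same conclusion for the population risk. The relevant quantity is therefore the distance between the empirical and population envelope gradients at the trained model, which we call the \emph{generalization gap}.

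Uniform convergence bounds this gap by roughly $\sqrt{d/n}$ in dimension $d$~\cite{DD22}, which does not help for overparameterized models. Lei~\cite{Lei23} obtained a dimension-free bound. He showed that an algorithm with argument stability $\epsilon$ has gap $O(n^{-1/2}+\sqrt\epsilon)$, and deduced the bound $O(\sqrt{T/n})$ for $T$ steps of SGD. His paper asks what can be said when $T>n$, whether the bounds can be sharpened, and what lower bounds hold for weakly convex problems.

We answer these three questions for SGD by computing its worst-case gap. Our contributions are listed below, and Table~\ref{tab} shows some special cases.

\begin{enumerate}[label=(\alph*),wide,labelindent=0pt]
\item We prove that an algorithm generalizes whenever it is \emph{close} to a stable one. The distance between the two enters linearly, as does the fraction of examples for which stability fails (Theorem~\ref{thm:connect}). We then show that SGD is close to a much more stable proximal method (Theorem~\ref{thm:shadow}).
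\item We give an explicit function $\Gamma$ of the step sizes, the batch size and $n$, and prove that the worst-case gap of SGD is of order $G\Gamma$ (Theorem~\ref{thm:main}). This is our main result. Its lower bound concerns the gap itself on i.i.d.\ data, so it applies to any method of analysis.
\item We locate the time at which multi-pass SGD starts to overfit. For a constant step size $\eta\le1/(\rho n)$, the worst-case gap passes from $o(G)$ to $\Omega(G)$ at
\[
\rho\eta T=\min\Big\{\tfrac12\log\tfrac1{\rho\eta},\ \log n\Big\}+O(1).
\]
\item We derive bounds on population stationarity. For $4n\le T\le n^{10}$, the best guarantee for SGD with a constant step size is of order exactly $G/\sqrt{\log n}$ (Proposition~\ref{prop:pop}).
\end{enumerate}

\section{Related Work}

\noindent\textbf{Algorithmic Stability}. The link between stability and generalization is developed in~\cite{BE02,SSSS10}. Hardt, Recht and Singer~\cite{HRS16} applied it to SGD on smooth losses. We borrow their device of setting aside the examples drawn during a burn-in period. Nonsmooth convex losses were treated in~\cite{BFGT20,LY20}, where a term $\eta\sqrt T$ appears. Lower bounds on stability are given in~\cite{BFGT20,Zhang22}, but instability alone does not imply a large gap. Weakly convex losses with additional smoothness are studied in~\cite{RR21}. Recent work on the generalization of gradients addresses heavy-tailed noise~\cite{Chen26} and concentration in Hilbert space~\cite{NN26}.

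The closest work is~\cite{Lei23}, and our proof of Theorem~\ref{thm:connect} refines its comparison of the empirical and population proximal points. Comparing the iterates with a reference trajectory was used by Amir, Livni and Srebro~\cite{ALS22} for convex generalized linear models.

\medskip\noindent\textbf{Lower Bounds on Generalization}. For nonsmooth convex losses, lower bounds in terms of function values are known for gradient descent~\cite{AKL21,SSK25,Livni24}, one-pass SGD~\cite{KLMS22} and multi-pass SGD~\cite{VKL25}. Section~\ref{sec:kick} takes three ideas from this literature: nearly orthogonal codewords~\cite{Feldman16}, a maximum of linear functions that moves the iterate in a new direction at each step~\cite{BFGT20,AKL21}, and the storage of past examples in the iterate~\cite{SSK25,Livni24}. Section~\ref{sec:fold} uses random Fourier features~\cite{RahimiRecht07}. Two further ingredients are needed here. One lets negative curvature amplify the influence of almost all examples at the full rate while the loss stays Lipschitz. The other turns this influence into a gap between Moreau envelopes without disturbing the trajectory.

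\section{Problem Setup}

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn i.i.d.\ from a distribution. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. For a loss $f(\bw;z)$ with $\bw\in\rbb^d$, write $F(\bw)=\ebb_z[f(\bw;z)]$ and $F_S(\bw)=\frac1n\sum_if(\bw;z_i)$. The norm $\|\cdot\|$ is Euclidean, $[x]_+=\max\{x,0\}$, and $\asymp$ denotes equality up to absolute constant factors.

We always assume that each $f(\cdot;z)$ is $G$-Lipschitz and $\rho$-weakly convex, meaning that $f(\cdot;z)+\frac\rho2\|\cdot\|^2$ is convex. We write $\pcal(G,\rho)$ for the class of such problems, in any dimension, that also satisfy $f\ge0$ and $f(0;z)\le G^2/\rho$.

\begin{definition}[Moreau envelope and generalization gap]
For a $\rho$-weakly convex $\psi$ and $0<\lambda<1/\rho$, let $\psi_\lambda(\bw)$ and $\prox_{\lambda\psi}(\bw)$ be the minimum value and the minimizer of $\bv\mapsto\psi(\bv)+\frac1{2\lambda}\|\bv-\bw\|^2$. Then $\nabla\psi_\lambda(\bw)=(\bw-\prox_{\lambda\psi}(\bw))/\lambda$, see~\cite{DD19}. We define
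\[
\gap_\lambda(\bw)=\|\nabla F_\lambda(\bw)-\nabla F_{S,\lambda}(\bw)\|=\lambda^{-1}\|\prox_{\lambda F}(\bw)-\prox_{\lambda F_S}(\bw)\|.
\]
\end{definition}
The gap is at most $2G$. Throughout, $0<\lambda\le1/(2\rho)$. The standard choice is $\lambda=1/(2\rho)$.

\begin{definition}[SGD]
Fix a batch size $b\in[n]$ and step sizes $\eta_1,\dots,\eta_T\in(0,1/\rho]$. Let $i_{k,j}\in[n]$, for $k\in[T]$ and $j\in[b]$, be random indices independent of $S$. Starting from $\bw_0=0$, SGD sets
\[
\bw_k=\bw_{k-1}-\frac{\eta_k}b\sum_{j=1}^b\nabla f(\bw_{k-1};z_{i_{k,j}}),
\]
where $\nabla f$ is any measurable choice of subgradient. The sampling is \emph{spread} if any two different draws return the same index with probability at most $1/n$.
\end{definition}
Sampling with replacement, random reshuffling and a single pass are all spread. So is the full-batch method, since each batch can be listed in an independent random order.

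A perturbation made at step $k$ can be amplified by all later steps. We record this in the weights
\begin{equation}\label{gamma}
\gamma_k=\frac{\eta_k}\lambda\prod_{l=k+1}^T(1+\rho\eta_l),\qquad \gamma_{>t}=(\gamma_{t+1},\dots,\gamma_T).
\end{equation}

\begin{table}[htbp]\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}\hline
Step sizes & Bound in \cite{Lei23} & Exact order (Cor.~\ref{cor:explicit})\\\hline
$\eta\le1/n$ & $\sqrt{T/n}$ & $\sqrt\eta\,e^{\eta T}+e^{\eta T/2}/\sqrt n$\\\hline
$\eta T\ge6\log n$ & $\sqrt{T/n}$ & $n^{-1/2}+T/n$\\\hline
$\eta_k=c/k$, $T\ge n$ & vacuous & $\big(T^{2c}/n^{1+2c}\big)^{1/(3+2c)}$\\\hline
\end{tabular}
\caption{Worst-case gap of SGD for $G=\rho=b=1$ and $\lambda=1/2$. All entries are truncated at $1$. The bound of~\cite{Lei23} also assumes a bounded output.\label{tab}}
\end{table}

\section{Stability and Generalization}

\subsection{Generalization via a Nearby Stable Algorithm}

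We state the results of this subsection for deterministic algorithms. They apply to randomized ones after conditioning on the internal randomness. The proofs for this section are in Section~\ref{sec:proof-stab}.

\begin{theorem}\label{thm:connect}
Let $A$ and $\bar A$ be two algorithms and let $J\subseteq[n]$. Suppose that
$\frac1n\sum_{i\notin J}\ebb\|\bar A(S)-\bar A(S^{(i)})\|\le\epsilon$. Then
\[
\ebb[\gap_\lambda(A(S))]\le\frac{4\,\ebb\|A(S)-\bar A(S)\|}\lambda+\frac{4G|J|}n+\sqrt{\frac{8G\epsilon}\lambda}+\frac{\sqrt8\,G}{\sqrt n}.
\]
\end{theorem}

Taking $\bar A=A$ and $J=\emptyset$ recovers the bound of~\cite{Lei23}. The algorithm $\bar A$ is used only in the analysis, so it may depend on the distribution. One such choice gives a bound that is linear in the sensitivity of $A$ to resampling many examples at once.

\begin{corollary}\label{cor:resample}
Let $p\in(0,1]$, and obtain $S^p$ from $S$ by resampling each example independently with probability $p$. Suppose $\ebb\|A(S)\|^2<\infty$ and put $\epsilon_p^2=\ebb\|A(S)-A(S^p)\|^2$. Then
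\[
\ebb[\gap_\lambda(A(S))]\le 6\epsilon_p/\lambda+5G/\sqrt{pn}.
\]
\end{corollary}

\subsection{Stability Bounds}

Fix the indices used by SGD and a time $t\in\{0,\dots,T\}$. Let $f_k$ be the average loss on the $k$-th batch. Our comparison algorithm follows SGD for $t$ steps and then switches to proximal steps:
\[
\bar\bw_t=\bw_t,\qquad \bar\bw_k=\prox_{\eta_kf_k}(\bar\bw_{k-1})\quad(k>t),\qquad \bar A(S)=\bar\bw_T.
\]

\begin{theorem}\label{thm:shadow}
Suppose $\|\gamma_{>t}\|_2\le1$, and let $J$ be the set of indices in the first $t$ batches. Then $\bar A$ is well defined, and for all datasets
\[
\|\bw_T-\bar\bw_T\|\le\sqrt6\,G\lambda\|\gamma_{>t}\|_2,\qquad
\sum_{i\notin J}\|\bar A(S)-\bar A(S^{(i)})\|\le4G\lambda\|\gamma_{>t}\|_1.
\]
\end{theorem}

\section{Applications to Stochastic Gradient Descent}

\noindent\textbf{The Generalization Gap}. Define
\begin{equation}\label{Gamma}
\Gamma=\min\bigg\{1,\ \frac1{\sqrt n}+\min_{0\le t\le T}\Big(\frac{bt}n+\|\gamma_{>t}\|_2+\sqrt{\frac{\|\gamma_{>t}\|_1}n}\Big)\bigg\}.
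\end{equation}

\begin{theorem}[Worst-case gap of SGD]\label{thm:main}
There is an absolute constant $c_*>0$ for which the following holds.
\begin{enumerate}[label=(\alph*)]
\item For every $G$-Lipschitz, $\rho$-weakly convex loss and every distribution, $\ebb[\gap_\lambda(\bw_T)]\le10\,G\Gamma$.
\item Suppose the sampling is spread. If $b>\sqrt n$, suppose also that $T\ge2$ and $\eta_1\le2\eta_2$. Then some problem in $\pcal(G,\rho)$ of dimension $O(n^6)$ satisfies
\[
\ebb[\gap_\lambda(\bw_T)]\ge c_*G\Gamma.
\]
Its loss is differentiable at every iterate, so the choice of subgradients is irrelevant.
\end{enumerate}
\end{theorem}
Part (a) is proved in Section~\ref{sec:proof-stab} and Part (b) in Section~\ref{sec:lower}.

\begin{remark}
Each term of the inner minimum in \eqref{Gamma} has its own cause. The first is the fraction of the data that can be memorized by time $t$. The second is the distance that the iterate can travel in a data-dependent direction by crossing kinks of the loss. The third is the square root of the ordinary influence of one example, and it persists as the step sizes tend to zero with their sum fixed.
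\end{remark}

The next two results are proved in Section~\ref{sec:proof-app}. For a constant step size we write $\tau=\rho\eta T$.

\begin{corollary}\label{cor:explicit}
Let $b=1$ and $\lambda=1/(2\rho)$.
\begin{enumerate}[label=(\alph*)]
\item If $\eta_k=\eta\le1/(\rho n)$, then $\Gamma\asymp\min\{1,\sqrt{\rho\eta}\,e^\tau+e^{\tau/2}/\sqrt n\}$.
\item If $\eta_k=\eta$ and $\tau\ge6\log n$, then $\Gamma\asymp\min\{1,n^{-1/2}+T/n\}$.
\item If $\eta_k=c/(\rho k)$ with $c\in(0,1]$ and $T\ge n$, then $\Gamma$ equals $\min\{1,(T^{2c}/n^{1+2c})^{1/(3+2c)}\}$ up to factors depending only on $c$.
\end{enumerate}
\end{corollary}

\begin{remark}
Take $\rho\eta=1/n$ and $T=n$. The uniform argument stability of SGD is then $\Omega(G\eta\sqrt T)$, already for convex losses~\cite{BFGT20}. Even with a sharp stability bound, the inequality of~\cite{Lei23} thus gives only $Gn^{-1/4}$. The true order is $Gn^{-1/2}$.

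With step sizes $c/(\rho k)$, Part (c) shows that the worst-case gap vanishes exactly when $T=o(n^{1+1/(2c)})$. The bound of~\cite{HRS16} for $\rho$-smooth losses is informative up to the longer horizon $n^{1+1/c}$.
\end{remark}

\noindent\textbf{Population Stationarity}. Consider SGD with replacement, $b=1$ and a constant step size. Let $\hat k$ be uniform on $\{0,\dots,T-1\}$, and let $\mathcal R(\eta,T)$ be the supremum of $\ebb\|\nabla F_{1/(2\rho)}(\bw_{\hat k})\|$ over $\pcal(G,\rho)$.

\begin{proposition}\label{prop:pop}
Let $n$ exceed an absolute constant.
\begin{enumerate}[label=(\alph*)]
\item For all $\eta\le1/\rho$ and all $T$,
\[
\mathcal R(\eta,T)=G\cdot O\Big(\frac1{\sqrt\tau}+\sqrt{\rho\eta}+\frac1{\sqrt n}+\min\Big\{\frac Tn,\ \sqrt{\rho\eta}\,e^\tau+\frac{e^{\tau/2}}{\sqrt n}\Big\}\Big).
\]
\item If $\rho\eta\le10^{-4}$, then some problem in $\pcal(G,\rho)$ has $\ebb\|\nabla F_{1/(2\rho)}(\bw_k)\|=\Omega(G)$ for all $k$ with
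\[
n+\frac1{\rho\eta}\Big(2+\frac12\log\frac1{\rho\eta}\Big)\le k\le T.
\]
\item If $4n\le T\le n^{10}$, then $\inf_{\eta\le1/\rho}\mathcal R(\eta,T)\asymp G/\sqrt{\log n}$.
\end{enumerate}
\end{proposition}

\begin{remark}
Part (b) shows that the failure can persist: all late iterates are far from stationary for the population risk, although SGD converges on the empirical risk at its usual rate. Below one pass, Part (a) with $T\asymp n^{4/5}$ and $\rho\eta=T^{-1/2}$ gives $O(Gn^{-1/5})$, compared with the rate $n^{-1/6}$ in~\cite{Lei23}.
\end{remark}

\section{Conclusions}

We have determined the worst-case generalization gap of SGD on weakly convex problems, measured by Moreau envelopes, up to absolute constants. The formula is valid for any number of passes. It shows that the exponential growth in $\rho\sum_k\eta_k$ is a property of the gap itself, so dimension-free guarantees for longer runs need assumptions beyond Lipschitz continuity and weak convexity. Our hard losses depend on the step sizes, and we have not optimized their dimension. We do not treat adaptive step sizes or the gap in function values.

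\appendix

\section{Proofs on Stability and Generalization}\label{sec:proof-stab}

If two $\mu$-strongly convex functions differ by an $L$-Lipschitz function, then their minimizers are within $L/\mu$ of each other. This follows by adding the two quadratic growth inequalities. Hence, if $\psi,\psi'$ are $\rho$-weakly convex, $\psi-\psi'$ is $L$-Lipschitz and $\rho\eta<1$, then
\begin{equation}\label{prox}
\|\prox_{\eta\psi}(\bw)-\prox_{\eta\psi'}(\bw')\|\le\frac{\|\bw-\bw'\|+\eta L}{1-\rho\eta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:connect}]
By \eqref{prox}, $\gap_\lambda$ is $(4/\lambda)$-Lipschitz. It therefore suffices to treat $A=\bar A$. Put
\[
\hat\bw=\prox_{\lambda F_S}(\bar A(S)),\qquad\tilde\bw=\prox_{\lambda F}(\bar A(S)),\qquad h_S(z)=f(\hat\bw;z)-f(\tilde\bw;z),
\]
and let $X=\ebb\|\hat\bw-\tilde\bw\|$. Both proximal objectives are $\frac1{2\lambda}$-strongly convex. Adding their quadratic growth inequalities gives
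\[
\frac1{2\lambda}\|\hat\bw-\tilde\bw\|^2\le\ebb_z[h_S(z)]-\frac1n\sum_{i=1}^nh_S(z_i).
\]
Take expectations and exchange $z_i$ with its independent copy. By Jensen's inequality,
\[
\frac{X^2}{2\lambda}\le\frac1n\sum_{i=1}^n\ebb\big[h_{S^{(i)}}(z_i)-h_S(z_i)\big].
\]
Since $|h_S|\le G\|\hat\bw-\tilde\bw\|$, each term with $i\in J$ is at most $2GX$. For $i\notin J$, let $d_i=\|\bar A(S)-\bar A(S^{(i)})\|$. By \eqref{prox}, replacing $S$ by $S^{(i)}$ moves $\tilde\bw$ by at most $2d_i$ and $\hat\bw$ by at most $2d_i+4\lambda G/n$. So $Y=X/\lambda$ satisfies
\[
Y^2\le\frac{4G|J|}nY+\frac{8G\epsilon}\lambda+\frac{8G^2}n.
\]
Solving for $Y=\ebb[\gap_\lambda(\bar A(S))]$ gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:resample}]
Let $\bar A(S)=\ebb[A(S^p)\mid S]$. Then $\ebb\|A(S)-\bar A(S)\|\le\epsilon_p$. Let $A=\sum_{U\subseteq[n]}A_U$ be the orthogonal Hoeffding decomposition. We have $\bar A=\sum_U(1-p)^{|U|}A_U$ and $\epsilon_p^2=2\sum_U(1-(1-p)^{|U|})\ebb\|A_U\|^2$. Since $kp(1-p)^{2k}\le1-(1-p)^k$,
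\[
\sum_{i=1}^n\ebb\|\bar A(S)-\bar A(S^{(i)})\|^2=2\sum_U|U|(1-p)^{2|U|}\ebb\|A_U\|^2\le\epsilon_p^2/p.
\]
Apply Theorem~\ref{thm:connect} with $J=\emptyset$ and $\epsilon=\epsilon_p/\sqrt{pn}$, and use $\sqrt{8G\epsilon/\lambda}\le\sqrt2(\epsilon_p/\lambda+G/\sqrt{pn})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
We have $\eta_k\le\lambda\gamma_k$, so $\sum_{k>t}(\rho\eta_k)^2\le1/4$. In particular $\rho\eta_k\le1/2$ for $k>t$, and the proximal steps are well defined.

Fix $k>t$. Write $\bw_k=\bw_{k-1}-\eta_k\bg$ and $\bar\bw_k=\bar\bw_{k-1}-\eta_k\bar\bg$, where $\bg\in\partial f_k(\bw_{k-1})$ and $\bar\bg\in\partial f_k(\bar\bw_k)$. Put $\bv=\bw_{k-1}-\bar\bw_k$ and $d_k=\|\bw_k-\bar\bw_k\|$. Weak convexity gives $\langle\bv,\bg-\bar\bg\rangle\ge-\rho\|\bv\|^2$, and $\|\bv\|\le d_{k-1}+\eta_kG$. Therefore
\[
d_k^2-d_{k-1}^2=\|\bv-\eta_k\bg\|^2-\|\bv-\eta_k\bar\bg\|^2\le2\rho\eta_k(d_{k-1}+\eta_kG)^2+\eta_k^2G^2.
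\]
Using $4\rho\eta_k^2Gd_{k-1}\le\rho^2\eta_k^2d_{k-1}^2+4\eta_k^2G^2$, we get $d_k^2\le(1+\rho\eta_k)^2d_{k-1}^2+6\eta_k^2G^2$. Since $d_t=0$, the first bound follows.

Let $p_{k,i}$ be the fraction of draws in batch $k$ that equal $i$. For $i\notin J$, the point $\bar\bw_t$ does not depend on $z_i$. Replacing $z_i$ changes $f_k$ by a $2Gp_{k,i}$-Lipschitz function. By \eqref{prox},
\[
\|\bar A(S)-\bar A(S^{(i)})\|\le\sum_{k>t}2G\eta_kp_{k,i}\prod_{l=k}^T\frac1{1-\rho\eta_l}.
\]
Because $\prod_{l>t}(1-\rho^2\eta_l^2)\ge3/4$, the product is at most $\frac43\prod_{l\ge k}(1+\rho\eta_l)\le2\prod_{l>k}(1+\rho\eta_l)$. Summing over $i$ gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $\Gamma=1$, use $\gap_\lambda\le2G$. Otherwise the minimizing $t$ in \eqref{Gamma} has $\|\gamma_{>t}\|_2\le1$. Condition on the indices and combine Theorems~\ref{thm:connect} and~\ref{thm:shadow}, with $|J|\le bt$. The largest constant that appears is $4\sqrt6<10$.
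\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

\noindent\textbf{Intuition}. We first build a loss on which SGD writes the training set into its iterate. We then add hinge terms that distinguish training examples from new ones. The hinges lie just ahead of the final iterate, where SGD never meets them but the proximal map does. The writing is done in one of two ways. If the $\ell_2$ term of $\Gamma$ is large, kinks push the iterate along a codeword for the examples seen so far. If the $\ell_1$ term is large, each example leaves a small mark in its own coordinate. When there is time to amplify these marks, we first fold them onto a small sphere and then let negative curvature inflate the sphere.

\subsection{Preliminaries}

\noindent\textbf{Normalization}. Replacing $f(\bw;z)$ by $\rho G^{-2}f(G\bw/\rho;z)$ reduces the problem to $G=\rho=1$. The step sizes and $\lambda$ are multiplied by $\rho$, the weights $\gamma_k$ are unchanged, and the gap is divided by $G$. So we assume $\eta_k\le1$ and $\lambda\le1/2$.

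It suffices to construct a $1$-weakly convex loss and a starting point $\bw_0$ such that $f$ is $C$-Lipschitz, $f\ge-C$ and $f(\bw_0;z)\le C$, for an absolute constant $C$. Indeed, for a small absolute $a>0$, the loss $a^2(f(\bw_0+\bw/a;z)+C)$ belongs to $\pcal(1,1)$. Its iterates are $a(\bw_k-\bw_0)$, and its envelope gradients are multiplied by $a$. The three bounds involving $C$ are immediate for each loss below.

Put $P_k=\prod_{l\le k}(1+\eta_l)$. Then $\lambda\gamma_k=\eta_kP_T/P_k=P_T/P_{k-1}-P_T/P_k$, so
\begin{equation}\label{tele}
\lambda\|\gamma_{>t}\|_1=P_T/P_t-1.
\end{equation}

\noindent\textbf{Building blocks}. The example $z$ will be uniform on $[N]$, and we call its values \emph{labels}. We use two functions.
\begin{itemize}
\item $\chi:\rbb\to[-2,2]$ has $\chi(0)=0$ and $\chi'(x)=\min\{1,[3-|x|]_+/2\}$. It is the identity on $[-1,1]$.
\item $Q(v)=\Theta(\|v\|^2/2)$, in any dimension, where $\Theta(0)=0$ and $\Theta'(s)=\min\{1,[3-s]_+\}$. It equals $\|v\|^2/2$ for $\|v\|\le2$ and is constant for $\|v\|\ge\sqrt6$. Also $0\le Q\le3$, $\|\nabla Q\|\le2$, and $-6I\preceq\nabla^2Q\preceq I$ almost everywhere.
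\end{itemize}

\noindent\textbf{The term $n^{-1/2}$}. Take $N=2n$ and $f(x;z)=-\chi(x_z)$ on $\rbb^N$, starting at $0$. At least $n$ labels $j$ are absent from $S$. For each of them $x_j$ stays at $0$, $\partial_jF_{S,\lambda}=0$ and $\partial_jF_\lambda=-1/N$. So the gap is at least $1/(2\sqrt n)$.

\medskip\noindent\textbf{The remaining terms}. Let $g=\Gamma/H_0$, where $H_0\ge30$ is an absolute constant fixed in Section~\ref{sec:fold}. By the previous paragraph we may assume $g\ge n^{-1/2}$. For the same reason, it suffices to find a problem for which
\begin{equation}\label{goal}
\gap_\lambda(\bw_T)\ge c_1g-C_1/\sqrt n\quad\text{with probability at least }1/4,
\end{equation}
where $c_1,C_1>0$ are absolute constants. The better of the two problems then has expected gap $\Omega(g)$.

Write $B_s=\|\gamma_{>s}\|_2+\sqrt{\|\gamma_{>s}\|_1/n}$ and let $t=\lceil gn/b\rceil$. We claim that
\begin{equation}\label{Bt}
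t<T\quad\text{and}\quad B_t\ge3g.
\end{equation}
If $b\le gn$, then $bt/n\le2g$, so \eqref{Gamma} gives $30g\le3g+B_{\min\{t,T\}}$. Since $B_T=0$, the claim follows. If $b>gn$, then $t=1$ and $b>\sqrt n$. The assumption $\eta_1\le2\eta_2$ gives $\gamma_1\le4\gamma_2$, and so $5B_1\ge B_0\ge29g$.

Let $\kcal$ consist of the $n^2$ steps $k>t$ with the largest weights, or of all steps $k>t$ if there are fewer. Section~\ref{sec:kick} treats the case $\|\gamma_\kcal\|_2\ge g$. Sections~\ref{sec:small} and~\ref{sec:fold} treat the case $\|\gamma_\kcal\|_2<g$.

\subsection{From Memory to a Gap}

Let $f_0(\bw;z)$ be a $1$-weakly convex loss with SGD iterates $\bw_k$. Let $\psi_z$ be convex $1$-Lipschitz functions and let $\kappa\in(0,1]$. Add a scalar variable $u$, started at $1/P_T$, and define
\begin{equation}\label{hinge}
f(\bw,u;z)=f_0(\bw;z)-Q(u)+\big[\psi_z(\bw)+\kappa(u-u^\circ)\big]_+,\qquad u^\circ=\frac1{1-\lambda}.
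\end{equation}
This loss is $1$-weakly convex.

\begin{lemma}\label{lem:read}
Let $H\ge1$, $p\in(0,1]$ and $\delta>0$ satisfy $H^2\delta\le p\lambda\kappa^2$. Suppose $\psi_z(\bw_k)\le H\delta$ for all $z$ and $k$. Then the iterates of SGD on \eqref{hinge} are $(\bw_k,P_k/P_T)$, and every hinge vanishes near each iterate.

Let $\mu_0,\mu_1$ be the empirical and population distributions, in either order. Suppose that a point $\bw^\circ$ and a number $\zeta\ge0$ satisfy the following conditions.
\begin{enumerate}[label=(\roman*)]
\item For $\mu\in\{\mu_0,\mu_1\}$, the point $\bw^\circ$ minimizes $\ebb_\mu[f_0(\cdot;z)]+\frac1{2\lambda}\|\cdot-\bw_T\|^2$ up to an error $\zeta$.
\item $\ebb_{\mu_0}\big[[\psi_z(\bw^\circ)]_+\big]\le\zeta$, and $\psi_z(\bw^\circ)\le H\delta$ for all $z$.
\item Some set $Z$ has $\mu_1(Z)\ge p$ and $\ebb_{\mu_1}[\psi_z(\bv)\mid z\in Z]\ge\delta-\kappa\|\bv-\bw^\circ\|$ for all $\bv$.
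\end{enumerate}
Then the gap of \eqref{hinge} at the final iterate is at least
\[
\frac\delta{4\kappa\lambda}-\frac\zeta{2p\kappa\lambda}-\sqrt{\frac{8\zeta}\lambda}.
\]
\end{lemma}

\begin{proof}
If $u\le1$, then $\kappa(u^\circ-u)>\kappa\lambda\ge H\delta$. The first claim follows by induction on $k$.

The function $U(u)=-Q(u)+(u-1)^2/(2\lambda)$ is minimized at $u^\circ$. On $[-2,2]$ it exceeds its minimum by at most $(u-u^\circ)^2/(2\lambda)$. The proximal objective at $(\bw_T,1)$ is the sum of the function in (i), the function $U$, and the mean of the hinges, which is nonnegative.

For $\mu_0$, the point $(\bw^\circ,u^\circ)$ minimizes this objective up to $2\zeta$. By strong convexity, the proximal point is within $\sqrt{8\lambda\zeta}$ of it.

For $\mu_1$, all hinges vanish at $(\bw^\circ,u^\circ-H\delta/\kappa)$. Comparing with this point shows that the mean of the hinges at the proximal point is at most
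\[
\zeta+\frac{H^2\delta^2}{2\lambda\kappa^2}\le\zeta+\frac{p\delta}2.
\]
Let $R$ be the distance from this proximal point to $(\bw^\circ,u^\circ)$. By (iii) and Jensen's inequality, the same mean is at least $p(\delta-2\kappa R)$. Hence $R\ge\delta/(4\kappa)-\zeta/(2p\kappa)$. The triangle inequality finishes the proof.
\end{proof}

Each of our three applications has $\delta/(\kappa\lambda)\asymp g$, $p\kappa\asymp g$ and $\zeta=O(\lambda/n)$. Since $g\ge n^{-1/2}$, the lemma then yields \eqref{goal}.

\subsection{A Large $\ell_2$ Term}\label{sec:kick}

Suppose $\|\gamma_\kcal\|_2\ge g$, and take $N=n^2$. We need unit vectors $\bq_M\in\rbb^m$, one for each $M\subseteq[N]$, with $m=O(N)$ and
\[
0\le\langle\bq_M,\bq_{M'}\rangle\le1/8\qquad(M\ne M').
\]
By Hoeffding's inequality and a union bound, there are $2^N$ normalized sign vectors in dimension $O(N)$ with pairwise inner products in $[-1/16,1/16]$. Appending the coordinate $1/4$ and normalizing gives the $\bq_M$.

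\medskip\noindent\textbf{The record}. A variable $x\in\rbb^N$ starts at $0$ and follows SGD on $\nu Q(x-\be_z)$, where $0<\nu\le1/(12n)$. Let $\pi_l$ be the vector of label frequencies in batch $l$. After $k$ steps,
\[
x=\sum_{l\le k}\nu\eta_l\prod_{j=l+1}^k(1-\nu\eta_j)\,\pi_l.
\]
The sum of the coordinates is $1-\prod_{l\le k}(1-\nu\eta_l)$, which determines $k$. The coefficients of the $\pi_l$ are polynomials in $\nu$ of distinct degrees. So for all but finitely many $\nu$, the vector $x$ also determines $\pi_1,\dots,\pi_k$. Fix such a $\nu$. Let $X_k$ be the finite set of possible values of $x$ after $k$ steps. For $x'\in X_k$ with $k\ge t$, let $M(x')$ be the corresponding set of labels in the first $t$ batches.

\medskip\noindent\textbf{The loss}. Choose $\iota\in(0,\lambda/n]$ with $4\iota\le Q(x'-x'')$ for all distinct $x',x''\in\bigcup_{k\le T}X_k$. Let $y=(y^{(k)})_{k\in\kcal}$ have blocks in $\rbb^m$ and start at $0$. For a parameter $\sigma\in(0,1]$, define
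\begin{gather}
K(x,y)=\max_{k\in\kcal,\ x'\in X_{k-1}}\Big[\iota-\tfrac12Q(x-x')-\sigma\langle\bq_{M(x')},y^{(k)}\rangle\Big]_+,\notag\\
f_0(x,y;z)=\nu Q(x-\be_z)+K(x,y)-Q(y).\label{kickloss}
\end{gather}
Each of the first two terms becomes convex on adding $\|x\|^2/4$, and the third on adding $\|y\|^2/2$. So $f_0$ is $1$-weakly convex. The dimension is $O(n^4)$.

Let $M$ be the set of labels actually drawn in the first $t$ batches. We claim that $x$ evolves as above, that each block of $y$ is always a nonnegative multiple of $\bq_M$, and that block $k$ is zero before step $k$. Suppose this holds before step $k$. Every bracket in $K$ with $x'\ne x$ then has argument at most $-\iota$. If $k\notin\kcal$, this covers all brackets, so $K$ vanishes locally. If $k\in\kcal$, exactly one bracket remains, and its argument is $\iota$. In that case $K$ is differentiable, with gradient $-\sigma\bq_M$ in block $k$ and zero elsewhere. This proves the claim by induction.

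Thus step $k\in\kcal$ writes $\sigma\eta_k\bq_M$ into block $k$. Each later step $l$ multiplies it by $1+\eta_l$, as long as $\|y\|\le2$. Define the unit vectors $\bv_{M'}=(\gamma_k\bq_{M'})_{k\in\kcal}/\|\gamma_\kcal\|_2$ and take $\sigma=g/(6\|\gamma_\kcal\|_2)$. The final value of $y$ is $y_T=(\lambda g/6)\bv_M$.

\medskip\noindent\textbf{The gap}. Apply Lemma~\ref{lem:read} with $\mu_1$ the empirical distribution and
\[
\delta=\frac{\lambda g}{12(1-\lambda)},\quad \psi_z(y)=\max_{M'\ni z}\langle\bv_{M'},y\rangle-\delta,\quad \bw^\circ=(x_T,2\delta\bv_M),\quad\kappa=H=1,\quad p=\frac g6.
\]
We have $\delta\le p\lambda$. Also $\psi_z(y)\le\delta$ whenever $\|y\|\le2\delta$, which covers the iterates and $\bw^\circ$.

For (i), the point $2\delta\bv_M=y_T/(1-\lambda)$ minimizes $-Q(y)+\|y-y_T\|^2/(2\lambda)$. We have $K\ge0$ and $K(\bw^\circ)\le\iota$. The first term of $f_0$ is $2\nu$-Lipschitz, so it adds an error of at most $2\lambda\nu^2$. Hence (i) holds with $\zeta=2\lambda/n$.

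For (ii), note that $\psi_z(\bw^\circ)<0$ when $z\notin M$, and that $M$ has population mass at most $1/n$.

For (iii), take $Z=M$, on which $\psi_z(\bw^\circ)=\delta$. Let $n_i$ be the number of times index $i$ occurs among the first $bt\le2n$ draws. Spread sampling gives $\ebb\sum_in_i^2\le bt+(bt)^2/n\le3bt$. By the Markov and Cauchy--Schwarz inequalities,
\begin{equation}\label{distinct}
\Pr\{\text{the first $t$ batches contain at least $bt/6$ distinct indices}\}\ge1/2.
\end{equation}
On this event $\mu_1(M)\ge g/6$. This proves \eqref{goal}.

\subsection{A Large $\ell_1$ Term with Little Amplification}\label{sec:small}

Now suppose $\|\gamma_\kcal\|_2<g$. Then $\gamma_k<g$ for all $k>t$, and $\gamma_k\le g/n$ for those outside $\kcal$. Hence $\|\gamma_{>s}\|_2^2\le g^2+(g/n)\|\gamma_{>s}\|_1$ for $s\ge t$. Together with \eqref{Bt}, this forces $\|\gamma_{>t}\|_1>ng^2$. Let $t_0\ge t$ be the last time with $\|\gamma_{>t_0}\|_1\ge ng^2$. Since $ng^2\ge1$,
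\begin{equation}\label{t0}
ng^2\le\|\gamma_{>t_0}\|_1\le2ng^2,\qquad\|\gamma_{>t_0}\|_2^2\le2g^2.
\end{equation}

Let $\Lambda\ge4$ be an absolute constant fixed in Section~\ref{sec:fold}. If $P_T/P_{t_0}\le\Lambda$, put $t_1=T$. Otherwise let $t_1$ be the first time with $P_{t_1}\ge2P_{t_0}$, so that $P_{t_1}<4P_{t_0}$. Define
\[
\wcal=\{t_0+1,\dots,t_1\},\qquad\ell=P_{t_1}/P_T,\qquad\theta=\lambda g^2/(8\Lambda).
\]
In both cases $\|\gamma_\wcal\|_1\ge ng^2/2$ by \eqref{tele}, and $\eta_k\ge\lambda\ell\gamma_k/\Lambda$ for $k\in\wcal$.

Recall that $p_{k,i}$ is the fraction of batch $k$ equal to $i$, and put $I_i=\sum_{k\in\wcal}\gamma_kp_{k,i}$. The average of these numbers is $\bar I=\|\gamma_\wcal\|_1/n\ge g^2/2$. Spread sampling gives $\ebb\sum_iI_i^2\le\|\gamma_\wcal\|_2^2+n\bar I^2$, and so $\ebb\sum_i(I_i-\bar I)^2\le2g^2$. The expected number of indices with $I_i<g^2/4$ is therefore at most $32/g^2$. Consequently, with probability at least $1/2$,
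\begin{equation}\label{recorded}
\sum_{k\in\wcal}\eta_kp_{k,i}\ge2\ell\theta\quad\text{for all but at most $64/g^2$ indices $i$.}
\end{equation}
From now on $N=2n$ and $Z$ is the set of labels absent from $S$, so $|Z|\ge n$. We apply Lemma~\ref{lem:read} with $\mu_1$ the population distribution and $p=1/2$.

\medskip\noindent\textbf{The case $P_T/P_{t_0}\le\Lambda$}. Here $\ell=1$. Start at $x=0$ and take
\[
f_0(x;z)=-\chi(x_z),\quad\psi_z(x)=\theta-x_z,\quad\bw^\circ=\bw_T,\quad\delta=\theta,\quad\kappa=g,\quad H=1.
\]
Then $\delta\le p\lambda\kappa^2$. The coordinates never decrease, so $\psi_z\le\theta$ at all iterates.

On the event \eqref{recorded}, the final iterate has $x_{z_i}\ge\theta$ for all but $64/g^2$ indices. So the expectation in (ii) is at most $64\theta/(ng^2)=O(\lambda/n)$. Condition (iii) holds because the coordinates in $Z$ stay at zero and their average is $n^{-1/2}$-Lipschitz.

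By strong convexity, the error in (i) is at most $\lambda\|\nabla\ebb_\mu f_0(\bw_T;z)\|^2\le\lambda\sum_j\mu(j)^2$. For the population this is $\lambda/N$. For the empirical distribution it is at most $4\lambda/n$ with probability at least $1/2$, by Markov's inequality. This event depends only on $S$, so it is independent of \eqref{recorded}. This proves \eqref{goal}.

\subsection{A Large $\ell_1$ Term with Much Amplification}\label{sec:fold}

It remains to treat $P_T/P_{t_0}>\Lambda$. We first construct the map that folds the record onto a sphere.

\begin{lemma}\label{lem:features}
There is a smooth map $\phi$ from $\rbb^N$ to the unit sphere in dimension $O(N^6)$ such that
\begin{equation}\label{kernel}
\Big|\langle\phi(\xi),\phi(\xi')\rangle-\prod_{j=1}^N\cos(\xi_j-\xi_j')\Big|\le N^{-2}\quad\text{for all }\xi,\xi'.
\end{equation}
Moreover $\|D\phi[h]\|\le\sqrt2\|h\|$, $\|D^2\phi[h,h]\|\le2\|h\|^2$, and $\phi(\xi+a\be_j)=\cos a\,\phi(\xi)+\sin a\,\partial_j\phi(\xi)$.
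\end{lemma}

\begin{proof}
Draw $\omega_1,\dots,\omega_m$ uniformly from $\{\pm1\}^N$ and put
\[
\phi(\xi)=m^{-1/2}\big(\cos\langle\omega_l,\xi\rangle,\ \sin\langle\omega_l,\xi\rangle\big)_{l\le m}.
\]
The last identity of the lemma holds because the entries of $\omega_l$ are $\pm1$. The inner product in \eqref{kernel} is the average of $\cos\langle\omega_l,\xi-\xi'\rangle$, and the product is its expectation. Their difference is $2\pi$-periodic in each coordinate of $\xi-\xi'$ and $2$-Lipschitz for the $\ell_1$ norm. Hoeffding's inequality on a grid of mesh $1/(4N^3)$ gives \eqref{kernel} for some choice of the $\omega_l$ with $m=O(N^5\log N)$.

Apply \eqref{kernel} with $\xi-\xi'$ equal to $\pi/2$ on two or four coordinates and zero elsewhere. It shows that every product of two or four distinct entries of $\omega_l$ has average at most $N^{-2}$ in absolute value. Therefore
\begin{align*}
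\|D\phi[h]\|^2&=\tfrac1m\textstyle\sum_l\langle\omega_l,h\rangle^2\le\|h\|^2+N^{-2}\|h\|_1^2\le2\|h\|^2,\\
\|D^2\phi[h,h]\|^2&=\tfrac1m\textstyle\sum_l\langle\omega_l,h\rangle^4\le3\|h\|^4+N^{-2}\|h\|_1^4\le4\|h\|^4.\qedhere
\end{align*}
\end{proof}

\noindent\textbf{The loss}. Let $\Pi(y)=y/\sqrt{1+\|y\|^2}$, and let $\tanh$ act coordinatewise. By Lemma~\ref{lem:features}, there is an absolute constant $\beta\in(0,1]$ such that the value, gradient and Hessian of $\beta\langle\Pi(y),\phi(\tanh x)\rangle$ all have norm at most $1$. Define
\[
h_1=-\chi(x_z),\qquad h_2=-\beta\ell^2\big\langle\Pi(y/\ell),\phi(\tanh(x/\ell))\big\rangle,\qquad h_3=-Q(y).
\]
Each $h_j$ is $1$-weakly convex in $(x,y)$, with $|h_j|\le3$ and $\|\nabla h_j\|\le2$.

A scalar clock $s$ activates these functions in turn. Fix smooth $a_1,a_2,a_3:\rbb\to[0,1]$ as follows.
\begin{itemize}
\item $a_1$ equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.
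\item $a_2$ equals $1$ on $[2,3]$ and $0$ outside $[1,4]$.
\item $a_3$ equals $0$ on $(-\infty,4]$ and $1$ on $[5,\infty)$.
\end{itemize}
Put $\alpha_j(s)=a_j((s-1)/L)$. Choose the absolute constant $L\ge3$ so that $|\alpha_j'|\le1/6$ and $|\alpha_j''|\le1/11$. Let $V(0)=0$ and $V'(s)=[\min\{s,1,5L+2-s\}]_+$, and define
\[
f_0(s,x,y;z)=-V(s)+\sum_{j=1}^3\alpha_j(s)h_j(x,y;z).
\]
The starting point is $(1/P_{t_1},0,0)$. We now fix the constants
\[
\Lambda=4e^{10L+4},\qquad c_0=\beta e^{-10L-3}/3,\qquad H_0=24/c_0.
\]

\noindent\textbf{Weak convexity}. The gradient of $f_0$ is Lipschitz, so it suffices to bound the Hessian almost everywhere. For $s<1$, the loss is $-V(s)+h_1$, a sum of $1$-weakly convex functions of separate variables. For $s>1$, the function $-V$ is convex and at most one $\alpha=\alpha_j$ is nonzero. The Hessian of $\alpha h_j$ in a direction $(e,v)$, where $e$ is the clock component, is at least
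\[
-\tfrac3{11}e^2-4|\alpha'|\,|e|\,\|v\|-\alpha\|v\|^2.
\]
The function $1-\alpha$ is nonnegative and $\frac1{11}$-smooth, so $(\alpha')^2\le\frac2{11}(1-\alpha)$. Hence $4|\alpha'||e|\|v\|\le\frac8{11}e^2+(1-\alpha)\|v\|^2$. The Hessian is thus at least $-e^2-\|v\|^2$, as required.

\medskip\noindent\textbf{The trajectory}. For $k\le t_1$ the clock equals $P_k/P_{t_1}\le1$, so $\alpha_1=1$ in the first $t_1$ steps. While $s\in[1,5L+1]$, step $k$ increases $s$ by an amount between $\eta_k/2$ and $3\eta_k/2$. After that, $s$ never decreases. So the three functions act one after another. The steps after $t_1$ that start with $s<5L+1$ have total size at most $10L+3$. The steps with $\alpha_2=1$ have total size at least $\frac23(L-\frac32)\ge1$. Since $\sum_{k>t_1}\eta_k\ge\log(1/\ell)>10L+4$, the final clock value is at least $5L+1$.

In the first stage $y=0$ and $x$ records the examples. Let $\xi=\tanh(x/\ell)\in[0,1]^N$ at the end of this stage. Then $\xi_z=0$ for $z\in Z$. On the event \eqref{recorded}, we have $\xi_{z_i}\ge\tanh(2\theta)\ge\theta$ for all but $64/g^2$ indices.

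In the second stage, consider a point with $y=r\phi(\xi)$. Since $\|\phi\|\equiv1$, every derivative of $\phi$ of first order is orthogonal to $\phi$. This gives
\[
\nabla_xh_2=0,\qquad\nabla_yh_2=-\beta\ell(1+r^2/\ell^2)^{-3/2}\phi(\xi).
\]
So $x$ stays fixed and $y$ stays on the ray through $\phi(\xi)$. At the end of the stage, $\beta\ell/3\le r\le(10L+3)\ell\le1$.

In the third stage $r$ does not decrease. Each step with $s\ge5L+1$ and $r\le2$ multiplies $r$ by $1+\eta_k$. The product of these factors over all steps with $s\ge5L+1$ is at least $e^{-10L-3}/\ell$. Moreover, $r$ grows only while $r<\sqrt6$, and it at most doubles in one step. Therefore $r\le5$ throughout, and its final value satisfies $r_T\ge c_0$.

For $s\ge5L+1$, the gradient of $f_0$ is $(-V'(s),0,-\nabla Q(y))$ for every $z$. By the first-order condition, both objectives in Lemma~\ref{lem:read}(i) have the same exact minimizer
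\[
\bw^\circ=(s^\circ,x_T,r^\circ\phi(\xi)),\qquad\text{with }s^\circ\ge s_T\text{ and }r^\circ\in[r_T,r_T+1]\subseteq[c_0,6].
\]

\noindent\textbf{The gap}. Define the convex $1$-Lipschitz functions
\[
\psi_z(y)=\max\big\{\langle y,\phi(\xi')\rangle:\ \xi'_z=\theta-\pi/2,\ \ \xi'_j\in[0,1]\text{ for }j\ne z\big\}.
\]
Take $\delta=c_0\theta/2$, $H=H_0$ and $\kappa=H_0g\le1$. Since $\delta\le\lambda g^2/2$, we have $H^2\delta\le p\lambda\kappa^2$.

For the points $\xi'$ in this maximum, the factor of \eqref{kernel} with $j=z$ is $\sin(\theta-\xi_z)$, and the other factors lie in $[0,1]$. Hence
\[
\psi_z(r\phi(\xi))\le6\big([\theta-\xi_z]_++N^{-2}\big)\qquad(0\le r\le6).
\]
By \eqref{tele} and \eqref{t0}, $2\lambda ng^2\ge\Lambda-1$. So $\theta\ge1/(32n)$ and $N^{-2}\le8\theta/n\le\theta$, where we used $n\ge g^{-2}\ge900$. It follows that $\psi_z\le12\theta=H\delta$ at all iterates and at $\bw^\circ$. On the event \eqref{recorded}, the expectation in (ii) is at most $6\theta(64/(ng^2)+8/n)=O(\lambda/n)$.

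For (iii), let $z\in Z$ and choose $\xi'=\xi+(\theta-\pi/2)\be_z$ in the maximum. Lemma~\ref{lem:features} gives
\[
\frac1{|Z|}\sum_{z\in Z}\psi_z(y)\ge\langle y,\mathbf a\rangle,\qquad\mathbf a=\sin\theta\,\phi(\xi)-\frac{\cos\theta}{|Z|}\sum_{z\in Z}\partial_z\phi(\xi).
\]
Here $\|\mathbf a\|\le\theta+\sqrt{2/n}\le3g\le\kappa$, and $\langle r^\circ\phi(\xi),\mathbf a\rangle=r^\circ\sin\theta\ge\delta$. So (iii) holds, and \eqref{goal} follows. This was the last case of Theorem~\ref{thm:main}(b).\qed

\section{Proofs on Stochastic Gradient Descent}\label{sec:proof-app}

We keep the normalization $G=\rho=1$, and now $\lambda=1/2$ and $b=1$.

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
For a constant step size, summing geometric series gives
\begin{equation}\label{geom}
\|\gamma_{>t}\|_2^2=\frac{4\eta}{2+\eta}\big((1+\eta)^{2(T-t)}-1\big),\qquad\|\gamma_{>t}\|_1=2\big((1+\eta)^{T-t}-1\big).
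\end{equation}
(a) The choice $t=0$ gives the upper bound. If $\tau\le3$, both sides are of order $n^{-1/2}$, so let $\tau>3$. A time $t>n$ contributes more than $1$ to \eqref{Gamma}. For $t\le n\le1/\eta$, we have $(1+\eta)^{T-t}\ge\max\{4,(1+\eta)^T/e\}$. This proves the claim with $(1+\eta)^T$ in place of $e^\tau$. These two quantities are comparable when $\tau\le2\log n$. For larger $\tau$ both are at least $n$, and both expressions equal $1$.

(b) The choice $t=T$ gives the upper bound. If $t\ge T/2$, then $t/n\ge T/(2n)$. If $t<T/2$, then $(1+\eta)^{T-t}\ge2^{\tau/2}\ge n^2$, so $\|\gamma_{>t}\|_1\ge n$.

(c) In this part constants may depend on $c$. We have $\gamma_k\asymp k^{-1}(T/k)^c$. For $1\le t\le n/2$, this gives $\|\gamma_{>t}\|_2\asymp t^{-1/2}(T/t)^c$, and the $\ell_1$ term is at most of the same order. The time $t=0$ improves on $t=1$ by at most $1/n$, and a time $t>n/2$ contributes at least $1/2$. Balancing $t/n$ against $t^{-1/2}(T/t)^c$ gives $t\asymp(nT^c)^{2/(3+2c)}$ and the stated value, which is at least $n^{-1/2}$.
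\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pop}]
(a) For a $1$-weakly convex objective with unbiased stochastic subgradients of norm at most $1$, Theorem~3.1 of~\cite{DD19} states that
\[
\ebb\|\nabla F_{S,1/2}(\bw_{\hat k})\|^2\le\frac{2\big(F_{S,1/2}(0)-\inf F_S+\eta^2T\big)}{\eta T},
\]
where the expectation is conditional on $S$. For problems in $\pcal(1,1)$ this is at most $2/\tau+2\eta$. Add the bound of Theorem~\ref{thm:main}(a) for each horizon $k<T$, using $t=k$ or $t=0$ together with \eqref{geom}.

(b) Assume that the range of $k$ is nonempty. Use the loss $f_0$ of \eqref{kickloss} with $t=n$, $\sigma=1$ and $\kcal=\{n+1,\dots,n+\lceil1/\eta\rceil\}$, and set
\[
f(x,y;z)=f_0(x,y;z)+18\Big[\max_{M'\ni z}\langle\bv_{M'},y\rangle-\tfrac12\Big]_+.
\]
Condition on $S$ and the first $n$ draws. By \eqref{distinct}, with probability at least $1/2$ the set $M$ has empirical mass at least $1/6$. We work on this event.

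Until the last step in $\kcal$, we have $\|y\|\le11\sqrt\eta<1/2$, so the new term is inactive. After that step, $y=r\bv_M$ with $r\ge\sqrt\eta$. As long as $y=r\bv_M$ with $0<r<3$, the new term vanishes near $y$ for $z\notin M$. For $z\in M$ it equals $18[\langle\bv_M,\cdot\rangle-\frac12]_+$ near $y$. Hence $y$ stays on this ray, and
\[
r_k=r_{k-1}+\eta\big(\Theta'(r_{k-1}^2/2)\,r_{k-1}-18\,\varsigma_k\big).
\]
Here $\varsigma_k\in[0,1]$ is $0$ if $r_{k-1}<1/2$, and is the indicator that the drawn label lies in $M$ if $r_{k-1}>1/2$. In particular $r$ remains in $(0,3)$. It reaches $1/2$ within $\log(1/\eta)/(2\eta)$ further steps, and afterwards it stays at least $1/2-18\eta\ge1/4$.

Let $Y_k=[r_k-1/2]_+\le3$. Each increment of $r$ is at most $18\eta$ in absolute value, and its conditional mean is at most $-\eta$ when $r>1/2$. Therefore
\[
\ebb[Y_k^2]\le\ebb[Y_{k-1}^2-2\eta Y_{k-1}]+324\eta^2\le(1-\eta/2)\ebb[Y_{k-1}^2]+324\eta^2.
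\]
This gives $\ebb[Y_k^2]\le648\eta$ and $\Pr\{r_k>1\}\le1/2$. So for each $k$ in the stated range, $r_k\in[1/4,1]$ with unconditional probability at least $1/4$.

On this event, consider the population proximal objective at $(x_k,r_k\bv_M)$. As in Section~\ref{sec:kick}, the point $(x_k,2r_k\bv_M)$ minimizes it up to $O(1/n)$. Indeed, the new term is nonnegative, and at this point it is nonzero only for $z\in M$, a set of population mass at most $1/n$. By strong convexity the proximal point is within $O(n^{-1/2})$ of this point. Hence $\|\nabla F_{1/2}(\bw_k)\|\ge2r_k-O(n^{-1/2})\ge1/4$.

(c) For the upper bound, apply (a) with $\tau=\frac14\log n$. For the lower bound there are three cases.
\begin{itemize}
\item If $\eta>10^{-4}$, take $f(w)=|w-\eta/2|$. The iterates alternate between $0$ and $\eta$, and the envelope gradient has norm $\eta$ at both points.
\item If $\tau\le8+2\log T$, take $f(w)=-\chi(aw)$ with $a=(1+\tau)^{-1/2}$. All iterates and their proximal points lie in the region where $f$ is linear. So the envelope gradient has norm $a=\Omega(1/\sqrt{\log n})$.
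\item Otherwise $1/T\le\eta\le10^{-4}$, and the range in (b) contains every $k\in[T/2,T]$. So $\mathcal R(\eta,T)=\Omega(1)$.\qedhere
\end{itemize}
\end{proof}

\end{document}
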